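# Lifelong Linear Bandits from Short Tasks of Unknown Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a learner who faces $N$ linear bandit tasks in $\mathbb R^d$, one after another, for $\tau$ rounds each. The best known guarantee without task diversity assumes that the tasks lie exactly in a subspace of known dimension, and it is vacuous unless $\tau\gg d^2$. We show that none of these requirements is needed. For any task sequence on the unit ball whose parameters have norms of constant order, our polynomial-time algorithm has regret
$$\tilde O\Big(\min_{m}\Big\{Nm\sqrt\tau+d\sqrt{mN\tau}+\tau\sum_{j>m}\lambda_j\Big\}\Big),$$
where $\lambda_1\ge\lambda_2\ge\cdots$ are the squared singular values of the matrix of task parameters. The algorithm is given no information about this spectrum, and the bound holds at every horizon, including $\tau\ll d$. We prove a matching lower bound for every spectral profile that is not essentially of rank one. Our approach measures each task on low-dimensional slices and stitches these measurements together across tasks.

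## 1 Introduction

A recommender system serves a stream of users, and it hopes that earlier sessions will shorten exploration in later ones. In this paper, we model each session as a linear bandit task, where an action $a$ has mean reward $\langle a,\theta_n\rangle$ for an unknown $\theta_n\in\mathbb R^d$. Solving $N$ tasks of length $\tau$ separately costs $\tilde O(Nd\sqrt\tau)$ regret. If the parameters share an $m$-dimensional subspace, the natural target is
$$B(m):=Nm\sqrt\tau+d\sqrt{mN\tau}.$$
The first term pays for solving the tasks within the subspace, and the second for finding the subspace.

Qin et al. (2022) came within a factor $\sqrt m$ of this target, assuming that the tasks are diverse. Duong et al. (2024, 2026) removed that assumption at the cost of a larger bound. They left open whether $B(m)$ is attainable, and whether transfer can help outside the regime $\tau\gg d^2$, $N\gg\sqrt\tau$.

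However, even the target $B(m)$ presupposes a great deal. These algorithms are told $m$ and promised that the rank is at most $m$. Real task matrices may have full rank, with a spectrum that decays at an unknown rate. Real sessions may be too short to determine $\theta_n$ even without noise. We therefore ask:

> *Can a lifelong learner compete with the best rank in hindsight, on arbitrary tasks, each lasting as few as $o(d)$ rounds?*

We answer in two parts. First, we identify the regret that a given spectrum forces on every learner. Second, we attain it, up to logarithmic factors, with a single algorithm.

Our starting point is an idea of Wang, So and Vinayak (2024) from metric learning. A user who answers $o(d)$ queries cannot be located in $\mathbb R^d$. But when the queries lie in a low-dimensional subspace, the user acts only through a low-dimensional phantom. Such users reveal restrictions of a shared quadratic form, and these restrictions can be stitched together. For us, the shared form is $M=\sum_n\theta_n\theta_n^\top$. We use adaptively chosen slices to find its heavy directions, and random lines to measure how much of it we are still missing.

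**Contributions.**

1. We prove a lower bound for each spectral profile (Section 3).
2. We give a stitching procedure that tolerates full-rank tasks arriving in any order (Section 4).
3. We show that the resulting algorithm matches the lower bound without knowing the spectrum (Section 5). The special case of exact low rank answers both questions of Duong et al.

### 1.1 Related work

Bandits with a shared representation were first studied for tasks played in parallel (Yang et al., 2021; Hu et al., 2021). In that setting, Cella et al. (2023) adapt to an unknown rank when the action sets are suitably random. The closest results for sequential tasks are below.

| | Assumption on tasks | Needs $m$ | Regret, up to logarithms |
|---|---|---|---|
| Qin et al. (2022) | rank $m$, diverse | yes | $Nm\sqrt\tau+dm\sqrt{N\tau}$ |
| Duong et al. (2024) | rank $m$ | yes | $Nm\sqrt\tau+(N\tau)^{2/3}dm^{1/3}+Nd^2+\tau md$ |
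| Duong et al. (2026) | rank $m$ | yes | $Nm\sqrt\tau+(N\tau)^{2/3}d+Nd^2+\tau m$ |
| This paper | any rank | no | $\min_m\{B(m)+\tau\sum_{j>m}\lambda_j\}$ |

Yang et al. (2022) state the bound $B(m)$ for unit-norm tasks of known rank, but Duong et al. (2024) point out a gap in that proof. Bilaj et al. (2024) allow i.i.d. tasks near a subspace, with a guarantee that can be as large as $Nd\sqrt\tau$.

Several of our tools have precedents. The stitching step is a noisy form of Oja's rule (Oja, 1982; Hardt and Price, 2014). Related iterations give optimal rates for a fixed low-rank bandit (Lattimore and Hao, 2021; Huang et al., 2021). For arbitrary sequences, Oja's rule can have linear regret (arXiv:2612.14446), so we prove a different guarantee, using the Widrow–Hoff analysis of Cesa-Bianchi et al. (1996).

Growing a basis and bounding its size by volume follows Balcan et al. (2015), Cao et al. (2022) and Yang et al. (2022). Our union bound over transcripts is in the style of Dwork et al. (2015). Finally, Foster et al. (2019), building on Kong and Valiant (2018), select models by estimating a loss faster than it can be minimized. We obtain such an estimate from one-dimensional slices.

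## 2 Preliminaries

**The model.** Let $d\ge2$. The parameters $\theta_1,\dots,\theta_N$ are fixed in advance and satisfy $\theta_{\min}\le\|\theta_n\|\le1$. In round $t$ of task $n$, the learner plays $a_{n,t}$ in the unit ball and observes $\langle a_{n,t},\theta_n\rangle+\varepsilon_{n,t}$. The noise variables are independent, mean-zero, 1-sub-Gaussian, and independent of the learner's randomness. The regret is
$$\mathrm{Reg}=\sum_{n,t}\big(\|\theta_n\|-\langle a_{n,t},\theta_n\rangle\big).$$
This is the model of Duong et al. (2024, 2026) with the rank assumption deleted. Their ellipsoidal action sets reduce to the ball by a linear change of variables.

**The spectrum.** Let $\Theta=[\theta_1,\dots,\theta_N]$, and let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $M=\Theta\Theta^\top$. The tail $\sum_{j>m}\lambda_j$ is the total squared distance from the tasks to the best $m$-dimensional subspace.

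**Notation.** For a confidence level $\delta\in(0,1]$, let $L=C_0\log(2dN\tau/\delta)$, where $C_0$ is a sufficiently large absolute constant. The symbols $C$ and $\lesssim$ denote and hide absolute constants that do not depend on $C_0$. For matrices, $\|\cdot\|$ is the operator norm. A random vector $g$ is $\sigma$-sub-Gaussian if $\mathbb E e^{\langle a,g\rangle}\le e^{\sigma^2\|a\|^2/2}$ for all $a$.

## 3 A lower bound for every spectrum

We begin with what cannot be done, even by a learner who is told the spectrum.

**Definition 1.** A *profile* is a sequence $\bar\lambda_2\ge\dots\ge\bar\lambda_d\ge0$ with $\bar\lambda_j=0$ for $j>N$. A task sequence *fits* the profile if $1/2\le\|\theta_n\|\le1$ for all $n$ and $\lambda_j\le\bar\lambda_j$ for all $j\ge2$.

**Theorem 1.** *Let the noise be standard Gaussian, and fix a profile with $\bar\lambda_2\ge N/\sqrt\tau$. For every learner, some task sequence fitting the profile has*
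$$\mathbb E\,\mathrm{Reg}\gtrsim\frac1{\log(2d)}\min\Big\{N\tau,\ \min_{1\le m\le d}\Big[B(m)+\tau\sum_{j>m}\bar\lambda_j\Big]\Big\}.$$

The proof is in Appendix A. In words, the learner must either pay to learn a direction or pay $\tau\bar\lambda_j$ for ignoring it. The condition on $\bar\lambda_2$ is used only to obtain the term $N\sqrt\tau$ in $B(1)$.

## 4 Learning a representation from low-dimensional slices

The learner maintains a set of orthonormal *accepted directions*. We write $Q$ for the projection onto their orthogonal complement, so $Q\theta$ is the part of a task that the representation misses. To *accept* a nonzero vector $v$ in the range of $Q$ is to add $v/\|v\|$ to this set.

### 4.1 What a short task reveals

We use three measurements of the current task $\theta$.

- **A slice.** Play each column of a matrix $U$ for $s$ rounds. The vector $z$ of average rewards estimates the phantom $U^\top\theta$, with noise that does not depend on $d$.
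- **A probe.** For $c$ rounds, play $\omega_t/\sqrt d$ with fresh uniform $\omega_t\in\{\pm1\}^d$, and observe rewards $r_t$. Return $\frac{\sqrt d}{c}\sum_t r_t\omega_t$.
- **A line test.** Draw uniform $\omega\in\{\pm1\}^d$ and $\zeta\in\{\pm1\}$. Play $Q\omega/\sqrt d$ for $c$ rounds, and then $\zeta Q\omega/\sqrt d$ for $c$ rounds. If the two average rewards are $\bar r$ and $\bar r'$, return $W=d\,\zeta\,\bar r\,\bar r'$.

With probability at least $1-2N\tau^2e^{-L}$, the noise has the following property:
$$\text{its average over any $\ell$ consecutive rounds of a task has magnitude at most }\sqrt{2L/\ell}.\tag{1}$$

**Lemma 2.** *Condition on any noise array satisfying (1). The error of a probe is $\sigma$-sub-Gaussian with $\sigma^2=16dL/c$. A line test has mean $\|Q\theta\|^2$ and sub-exponential norm $\lesssim\|Q\theta\|^2+dL/c$.*

When $c\ll d^2$, a probe is almost entirely noise. The inner product of two projected probes would estimate $\|Q\theta\|^2$ with noise of order $d^{3/2}/c$. Spending the same budget on a single line reduces this to order $d/c$. This saving lets us adapt to the rank.

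### 4.2 Stitching slices together

Multiplying a probe by a slice measurement gives an estimate of $\theta\theta^\top U$. We add these estimates across tasks and feed the sum back into $U$, so the slice turns toward heavy directions of $M$. Algorithm 1 does this for a guess $k$ of the number of directions needed.

---

**Algorithm 1: One epoch, with guess $k<d$**

Set $s=\lceil\sqrt\tau\rceil$, $c=\lceil B(k)/N\rceil$ and $\eta=\eta_k=k\tau/(L^5B(k))$.

Start with no accepted directions, so $Q=I_d$. Set $R=I_{2k}$ and $S=0$. Draw $X\in\mathbb R^{d\times2k}$ with i.i.d. centered Gaussian entries of variance $e^{-L}$.

For each arriving task:

1. *Screen.* Take a probe $\check\theta$. If $\eta\|Q\check\theta\|^2>1/L$, accept $Q\check\theta$.
2. *Slice.* Measure the slice $U=QXR$ to obtain $z\in\mathbb R^{2k}$.
3. *Stitch.* Take a new probe $\tilde\theta$ and set $X\gets X+\eta Q\tilde\theta z^\top$.
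4. *Monitor.* Run a line test and set $S\gets S+W$.
5. *Exploit.* Play each accepted direction $u$ for $s$ rounds, with average reward $\bar r_u$. Let $\hat\theta=\sum_u\bar r_uu$. Play $\hat\theta/\|\hat\theta\|$, or $0$ if $\hat\theta=0$, until the task ends.
6. *Extract.* While $\|QXR\|>1$ and fewer than $k$ directions are accepted:
   - Round a top right singular vector of $QXR$ toward zero, to a point $\hat f\in\frac1{4k}\mathbb Z^{2k}$.
   - Let $f=R\hat f$. Accept $QXf$ and set $R\gets R-ff^\top/\|f\|^2$.
7. *Stop* if $k$ directions are accepted or if $\eta S>kL^2$.

---

Step 5 is cut short if the task ends. If steps 1–4 need more than $\tau$ rounds, the learner plays $0$ from then on; our regret bound will be trivial in that case. An action outside the ball is replaced by $0$, which never occurs on the event considered below.

Number the tasks of an epoch $i=1,2,\dots$, and let $Q_i$ be the projection after screening task $i$. The *missed mass* is
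$$\mu_n=\eta\sum_{i\le n}\|Q_i\theta_i\|^2.$$

**Definition 2.** Let $D_k=\sum_j\min\{1,\eta_k\lambda_j\}$. The guess $k$ is *sufficient* if $k\ge L^2D_k$.

We run epochs with $k=1,2,4,\dots$. The next three propositions hold on one event $\mathcal E$ of probability at least $1-\delta$. They apply to every epoch whose steps 1–4 fit in a task, and to every task $n$ of that epoch.

**Proposition 3.** *The monitor satisfies $|\eta S_n-\mu_n|\le\mu_n/2+2L$. Consequently, $\mu_n\lesssim kL^2$.*

Thus a bad guess is abandoned before it costs much. The other two results show that a sufficient guess is never abandoned.

**Proposition 4.** *If $k$ is sufficient, then $\mu_n\lesssim kL$.*

**Proposition 5.** *If $k$ is sufficient, then fewer than $k$ directions are ever accepted.*

The proofs are in Appendix B. Proposition 4 is the main step. The stitching updates multiply to a matrix whose log-determinant is about $\mu_n$. Its inverse transpose follows online gradient descent, which shows that only about $k$ singular values can move far from one. If these grew too large, the random initial matrix would expose them.

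## 5 Optimal regret without knowing the rank

The full algorithm runs Algorithm 1 with $k=1,2,4,\dots$, starting a fresh epoch whenever one stops. If it reaches $k\ge d$, it runs only step 5 on all remaining tasks, with the standard basis as the accepted directions. Its inputs are $d,N,\tau,\delta$. Each step uses elementary linear algebra on matrices with at most $2d$ rows and columns.

**Theorem 6.** *For every task sequence and every $\tau\ge1$, with probability at least $1-\delta$,*
$$\mathrm{Reg}\lesssim\frac{L^9}{\theta_{\min}}\ \min_{1\le m\le d}\Big\{Nm\sqrt\tau+d\sqrt{mN\tau}+\tau\sum_{j>m}\lambda_j\Big\}.$$

The proof is in Appendix C. Taking $\delta=1/(N\tau)$ gives the same bound in expectation. Since $\mathrm{Reg}\le2N\tau$ always holds, Theorems 1 and 6 match.

**Corollary 7.** *The algorithm is minimax optimal up to logarithmic factors, simultaneously for all profiles with $\bar\lambda_2\ge N/\sqrt\tau$.*

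**Remark 1 (exact low rank).** For tasks of rank at most $m$, with $2\le m\le\min\{d,N\}$, the minimax regret is $\tilde\Theta(\min\{N\tau,B(m)\})$. Not knowing $m$ costs at most logarithmic factors. By contrast, adapting to an unknown dimension has a polynomial price in a single linear bandit with a general action set (Zhu and Nowak, 2022).

**Remark 2 (full rank).** Suppose $\lambda_j\le Nj^{-1-\beta}$ for a constant $\beta>0$. Optimizing over $m$ gives
$$\frac{\mathrm{Reg}}{N\tau}=\tilde O\Big(\tau^{-\frac{\beta}{2\beta+2}}+\big(\tfrac{d^2}{N\tau}\big)^{\frac\beta{2\beta+1}}\Big).$$
So the regret per round becomes small with tasks of only polylogarithmic length, once there are $\tilde O(d^2)$ rounds in total.

## 6 Conclusion and future work

We determined the regret of lifelong linear bandits on the ball, up to logarithmic factors, in terms of the spectrum of the tasks. Low-dimensional slices let very short tasks both improve the representation and certify its quality.

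Our results are theoretical, and we have not optimized the power of $L$. Like Duong et al., we assume ellipsoidal action sets, norms bounded below, and tasks fixed in advance. We leave relaxing these assumptions to future work.

## References

- Y. Abbasi-Yadkori, D. Pál, C. Szepesvári. Improved algorithms for linear stochastic bandits. NeurIPS, 2011.
- M.-F. Balcan, A. Blum, S. Vempala. Efficient representations for lifelong learning and autoencoding. COLT, 2015.
- S. Bilaj, S. Dhouib, S. Maghsudi. Meta learning in bandits within shared affine subspaces. arXiv:2404.00688, 2024.
- X. Cao, W. Liu, S. Vempala. Provable lifelong learning of representations. AISTATS, 2022.
- L. Cella, K. Lounici, G. Pacreau, M. Pontil. Multi-task representation learning with stochastic linear bandits. AISTATS, 2023.
- N. Cesa-Bianchi, P. Long, M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. IEEE Trans. Neural Networks, 1996.
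- T. Duong, Z. Wang, C. Zhang. Beyond task diversity: provable representation transfer for sequential multi-task linear bandits. NeurIPS, 2024.
- T. Duong, Z. Wang, C. Zhang. Efficient algorithms for lifelong representation learning in linear bandits beyond task diversity. arXiv:2612.02637, 2026.
- C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, A. Roth. Generalization in adaptive data analysis and holdout reuse. NeurIPS, 2015.
- D. Foster, A. Krishnamurthy, H. Luo. Model selection for contextual bandits. NeurIPS, 2019.
- M. Hardt, E. Price. The noisy power method: a meta algorithm with applications. NeurIPS, 2014.
- J. Hu, X. Chen, C. Jin, L. Li, L. Wang. Near-optimal representation learning for linear bandits and linear RL. ICML, 2021.
- B. Huang, K. Huang, S. Kakade, J. Lee, Q. Lei, R. Wang, J. Yang. Optimal gradient-based algorithms for non-concave bandit optimization. NeurIPS, 2021.
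- W. Kong, G. Valiant. Estimating learnability in the sublinear data regime. NeurIPS, 2018.
- T. Lattimore, B. Hao. Bandit phase retrieval. NeurIPS, 2021.
- *Linear regret for Oja's algorithm under oblivious rank-one rewards.* arXiv:2612.14446, 2026.
- E. Oja. A simplified neuron model as a principal component analyzer. J. Mathematical Biology, 1982.
- Y. Qin, T. Menara, S. Oymak, S. Ching, F. Pasqualetti. Non-stationary representation learning in sequential linear bandits. IEEE Open J. Control Systems, 2022.
- P. Rusmevichientong, J. Tsitsiklis. Linearly parameterized bandits. Mathematics of Operations Research, 2010.
- R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.
- Z. Wang, G. So, R. Korlakai Vinayak. Metric learning from limited pairwise preference comparisons. UAI, 2024.
- J. Yang, W. Hu, J. Lee, S. Du. Impact of representation learning in linear bandits. ICLR, 2021.
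- J. Yang, Q. Lei, J. Lee, S. Du. Nearly minimax algorithms for linear bandits with shared representation. arXiv:2203.15664, 2022.
- Y. Zhu, R. Nowak. Pareto optimal model selection in linear bandits. AISTATS, 2022.

---

# Supplementary Material

## A Proofs for Section 3

Let $V$ be the minimax expected regret over sequences fitting the profile, and put $\bar\lambda_1=\infty$. We use a hypercube argument, in the spirit of the lower bounds of Rusmevichientong and Tsitsiklis (2010) and Yang et al. (2021), while controlling the spectrum.

**Lemma A.1.** *Let $1\le j\le d$, $1\le p\le d-1$ and $1\le q\le N$ satisfy $\min\{p+1,q\}\le j\le2\min\{p,q\}$. Then*
$$V\gtrsim\min\{N\tau,\ p\sqrt{qN\tau},\ \tau j\bar\lambda_j\}.$$

*Proof.* Let $\Xi\in\{\pm1\}^{p\times q}$ be uniform. There is an absolute constant $C_1$ such that $\|\Xi\|^2\le C_1\max\{p,q\}$ with probability at least $7/8$ (Vershynin, 2018, Theorem 4.4.5). Call such a matrix *regular*. Set
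$$\Delta^2=\min\Big\{\frac1{2p},\ \frac19\sqrt{\frac q{N\tau}},\ \frac{j\bar\lambda_j}{4C_1Np}\Big\}.$$
Split the tasks into $q$ consecutive blocks, each of size between $N/(2q)$ and $2N/q$. In block $b$, use
$$\theta=\tfrac12e_d+\Delta\sum_{i\le p}\Xi_{ib}e_i.$$

The norms lie in $[1/2,1]$, and the rank of $\Theta$ is at most $\min\{p+1,q\}\le j$. The first summand contributes a rank-one matrix to $\Theta$. So for regular $\Xi$,
$$\lambda_2\le\frac{2N}q\Delta^2\|\Xi\|^2\le\frac{4C_1Np\Delta^2}{j}\le\bar\lambda_j,$$
and the sequence fits the profile.

Write $\theta^\circ=\theta/\|\theta\|$. An action $a$ has regret at least $\frac14\|a-\theta^\circ\|^2$, and $|\theta^\circ(i)|\in[\Delta,2\Delta]$ for $i\le p$. Fix a cell $(i,b)$, and let $T$ be the number of rounds in block $b$. Call the cell *costly* if
$$\sum_{t\in b}\big(a_t(i)-\theta^\circ(i)\big)^2\ge T\Delta^2/2.$$
If the cell is not costly, then $\sum_{t\in b}a_t(i)^2\le9T\Delta^2$, and $a_t(i)$ has sign $\Xi_{ib}$ in a strict majority of the rounds.

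Fix the other entries of $\Xi$. Stop the interaction at the end of block $b$, or just before an action would take $\sum_{t\in b}a_t(i)^2$ above $9T\Delta^2$. Each round of the block contributes $2\Delta^2a_t(i)^2$ to the KL divergence between the two values of $\Xi_{ib}$. The stopped histories thus have divergence at most $18T\Delta^4$. By Pinsker's inequality, their total variation distance is at most $3\Delta^2\sqrt T\le1/2$.

Consider the event that the block is completed without early stopping and that $a_t(i)>0$ in a strict majority of its rounds. If the cell is not costly, this event occurs when $\Xi_{ib}=1$ and fails when $\Xi_{ib}=-1$. So the cell is costly with probability at least $1/4$, on average over the two signs.

Let $\phi\in[0,1]$ be the fraction of costly cells. Then $\mathbb E[\phi\,\mathbf 1\{\Xi\text{ regular}\}]\ge1/4-1/8$. Also, $\mathrm{Reg}\ge\phi\,pN\tau\Delta^2/16$. Hence some regular $\Xi$ has $\mathbb E\,\mathrm{Reg}\gtrsim pN\tau\Delta^2$. ∎

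**Proof of Theorem 1.** We claim that for every $1\le j\le d$,
$$V\gtrsim\min\{N\tau,\ B(j),\ \tau j\bar\lambda_j\}.\tag{2}$$
This is trivial for $j>N$. For $2\le j\le N$, apply Lemma A.1 with $(p,q)=(j-1,N)$ and with $(p,q)=(d-1,j)$, which give the two terms of $B(j)$. For $j=1$, the second choice gives $\min\{N\tau,d\sqrt{N\tau}\}$. The case $j=2$ supplies $N\sqrt\tau$, because $\tau\bar\lambda_2\ge N\sqrt\tau$.

Let $m$ be the largest index with $\tau m\bar\lambda_m\ge B(m)$. If the minimum in (2) equals $N\tau$ for some $j$, we are done. Otherwise, $B(m)\lesssim V$, and $\tau\bar\lambda_j\lesssim V/j$ for every $j>m$. Summing gives $B(m)+\tau\sum_{j>m}\bar\lambda_j\lesssim V\log(2d)$. ∎

## B Proofs for Section 4

Throughout, we condition on a noise array satisfying (1). All remaining randomness is the learner's.

### B.1 Concentration

**Proof of Lemma 2.** By (1), each reward satisfies $|r|\le2\sqrt L$. Fix $a\in\mathbb R^d$, let $A=\sqrt d\,r\langle a,\omega\rangle$, and let $A'$ be an independent copy. Then $\mathbb EA=\langle a,\theta\rangle$. By Jensen's inequality, symmetry and convexity,
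$$\mathbb Ee^{A-\mathbb EA}\le\mathbb E\cosh(A-A')\le\mathbb E\cosh(2A)\le\mathbb E\cosh\big(4\sqrt{dL}\,\langle a,\omega\rangle\big)\le e^{8dL\|a\|^2}.$$
Averaging $c$ independent terms proves the first claim.

For the second, write
$$W=\big(\langle\omega,Q\theta\rangle+b\big)\big(\langle\omega,Q\theta\rangle+\zeta b'\big),$$
where $b,b'$ are constants of magnitude at most $\sqrt{2dL/c}$. The mean is $\|Q\theta\|^2$. The sub-exponential norm of a product is at most the product of the sub-Gaussian norms (Vershynin, 2018, Lemma 2.7.7). ∎

The next lemma is the standard method of mixtures; see Abbasi-Yadkori et al. (2011).

**Lemma B.1.** *Let the vectors $g_i$ be conditionally $\sigma$-sub-Gaussian, and let $A_i$ be predictable linear maps into $\mathbb R^q$. Put $V_n=\sigma^2\sum_{i\le n}\|A_i\|_F^2$.*

*(a) For each $i$, we have $\|A_ig_i\|^2\le2L\sigma^2\|A_i\|_F^2$ with probability at least $1-2qe^{-L}$.*

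*(b) With probability at least $1-qe^{-L}$, every $n$ with $V_n\le e^L$ satisfies*
$$\Big\|\sum_{i\le n}A_ig_i\Big\|^2\le5L\,(V_n+qe^{-L}).$$

*Proof.* Part (a) is a union bound over coordinates. For (b), let $Z_n$ be one coordinate of the sum and $V_n'$ its share of $V_n$. For each real $t$, the process $\exp(tZ_n-t^2V_n'/2)$ is a supermartingale. Average over $t\sim\mathcal N(0,e^L)$ and apply Ville's inequality. With probability at least $1-e^{-L}$, for all $n$,
$$Z_n^2\le(V_n'+e^{-L})\big(2L+\log(1+e^LV_n')\big).$$
The last factor is at most $5L$ when $V_n\le e^L$. Now sum over coordinates. ∎

### B.2 The good event

Fix an epoch and condition on the history before it. Since $B(k)^2\ge d^2kN\tau$ and $B(k)\ge Nk\sqrt\tau$, we have
$$\eta d^2/c\le L^{-5},\qquad\eta N/c\le\eta N/s\le L^{-5},\qquad\eta d\sigma^2\le16L^{-4}.\tag{3}$$

Let $X_0$ be the initial matrix, and let $X_i,R_i$ be the values just after step 3 of task $i$. Define
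$$x_i=Q_i\theta_i,\qquad g_i=\tilde\theta_i-\theta_i,\qquad h_i=Q_ig_i,$$
$$F_i=I+\eta(x_i+h_i)x_i^\top,\qquad\Pi_n=F_n\cdots F_1,\qquad Y_n=\Pi_n^{-\top}.$$
Here $Y_0=I$, and we set $Y_n=0$ if $\Pi_n$ is singular. Put $y_i=Y_{i-1}^\top x_i$ and $v_i=Y_{i-1}^\top h_i$. The slice measurement is
$$z_i=R_iX_{i-1}^\top x_i+\xi_i,$$
where $\xi_i$ depends only on the noise array and $\|\xi_i\|^2\le4kL/s$.

Each of the following sums over $i\le n$ has the form in Lemma B.1, with $q\le2d^2$:
$$Z^{(1)}_n=\eta\sum\langle v_i,y_i\rangle,\qquad Z^{(2)}_n=\eta\sum\langle v_i,x_i\rangle,\qquad Z^{(3)}_n=\eta\sum x_iv_i^\top,$$
$$Z^{(4)}_n=\eta\sum\langle h_i,x_i\rangle,\qquad Z^{(5)}_n=\eta\sum h_i(R_iz_i)^\top.$$

Let $\mathcal E$ be the event that (1) holds and that the following hold in every epoch, for all its tasks $i$ and $n$.

- **(E1)** $\|X_0\|_F\le1/16$. Both probes of task $i$ have squared error at most $2Ld\sigma^2$. Also, $\|v_i\|^2\le2L\sigma^2\|Y_{i-1}\|_F^2$.
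- **(E2)** Each of the five sums satisfies $\|Z_n\|_F^2\le5LV_n+L^{-3}$ whenever its variance process satisfies $V_n\le e^L$.
- **(E3)** With sums restricted to those $i\le n$ for which $\eta\|x_i\|^2\le L^{-1/2}$,
$$\Big|\eta\sum(W_i-\|x_i\|^2)\Big|\le C\eta^2\sum\big(\|x_i\|^2+dL/c\big)^2+L.$$
- **(E4)** If $\|X_n\|\le e^{L/2}$, then $H(\Pi_n)\le2kL$. Here $H(\Pi)=\sum_j\max\{0,\log s_j-L\}$, where the $s_j$ are the singular values of $\Pi$.

Gaussian tails and Lemma B.1 give (E1) and (E2).

For (E3), a centered variable $A$ of sub-exponential norm at most $K$ satisfies $\mathbb Ee^{tA}\le e^{Ct^2K^2}$ for $|t|\le1/(CK)$ (Vershynin, 2018, Proposition 2.7.1). By Lemma 2 and (3), we may take $t=\pm\eta$ on the included tasks. Inclusion is determined before the line test, so Ville's inequality applies.

The next lemma gives (E4). Each condition fails with probability at most $\mathrm{poly}(d,N,\tau)e^{-L}$, and there are at most $d$ epochs. Hence $\Pr(\mathcal E)\ge1-\delta$.

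**Lemma B.2.** *In a given epoch, the probability that $\|X_0\|\le1$ and (E4) fails is at most $Ne^{-L}$.*

*Proof.* Fix $n$. The *transcript* is the list of pairs (task index, $\hat f$) used in step 6 before task $n$. It has fewer than $k$ entries, so the number of possible transcripts is at most
$$\big(1+N(8k+1)^{2k}\big)^k\le e^{k^2L}.$$

Fix one transcript. Consider the run that performs exactly these extractions, ignores the stopping rule, and never replaces an action by zero. In this run, an update of $Q$ or $R$ by a zero vector is skipped. If $\|X_0\|\le1$, the true run agrees, through step 3 of task $n$, with the run defined by its own transcript.

In the fixed run, the vectors $f$ and projections $R_i$ are deterministic. Let $P$ project onto the span of these vectors. Then $P$ commutes with each $R_i$, and $R_i(I-P)=I-P$. Therefore
$$X_iP=X_{i-1}P+\eta Q_i\tilde\theta_i\big(x_i^\top X_{i-1}PR_i+\xi_i^\top P\big),$$
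$$X_i(I-P)=F_iX_{i-1}(I-P)+\eta Q_i\tilde\theta_i\,\xi_i^\top(I-P).$$

The probes do not depend on $X_0$, and extractions use only $X_iP$. So, given the probes and $X_0P$, all the matrices $Q_i$ and $F_i$ are determined. It follows that
$$X_n(I-P)=\Pi_nX_0(I-P)+K,$$
where $\Pi_n$ and $K$ are fixed, while $X_0(I-P)$ keeps its Gaussian law.

Choose $k$ orthonormal vectors $f'_l$ in the kernel of $P$, and let $(s_j,a_j,b_j)$ be the singular triples of $\Pi_n$. The variables
$$a_j^\top X_nf'_l=s_j\,b_j^\top X_0f'_l+a_j^\top Kf'_l$$
are conditionally independent Gaussians with standard deviations $s_je^{-L/2}$. Each lies in $[-e^{L/2},e^{L/2}]$ with probability at most $\min\{1,e^L/s_j\}$. Thus $\|X_n\|\le e^{L/2}$ has conditional probability at most $e^{-kH(\Pi_n)}$.

So (E4) fails at time $n$ in the fixed run with probability at most $e^{-2k^2L}$. A union bound over transcripts and $n$ completes the proof. ∎

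### B.3 Proof of Proposition 3

We work on $\mathcal E$ from now on. After screening, $\eta\|Q_i\check\theta_i\|^2\le1/L$, whether or not a direction was accepted. By (E1) and (3),
$$\eta\|x_i\|^2\lesssim L^{-1},\qquad\eta\|h_i\|^2\lesssim L^{-3}.\tag{4}$$
So (E3) includes every task. Its right side is at most
$$C\mu_n/L+CL^2(\eta d^2/c)(\eta N/c)+L\le\mu_n/2+2L.$$
The epoch did not stop at task $n-1$, so $\eta S_{n-1}\le kL^2$ and $\mu_{n-1}\le2kL^2+4L$. By (4), $\mu_n\lesssim kL^2$. ∎

We record a consequence. At step 2 we always have $\|U\|\le1$, by (E1) for the first task and by step 6 afterwards. So $\|z_i\|\le\|x_i\|+\|\xi_i\|$, and (3) gives
$$\eta\sum_{i\le n}\|z_i\|^2\le2\mu_n+k.\tag{5}$$
By (4), (5) and Cauchy–Schwarz,
$$\|X_n\|\le1+\sum_{i\le n}\sqrt\eta\,\|z_i\|\lesssim L\sqrt{Nd}.$$
This is less than $e^{L/2}$, so (E4) yields
$$H(\Pi_n)\le2kL.\tag{6}$$

### B.4 Proof of Proposition 4

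Let $\alpha_i=\eta\langle x_i+h_i,x_i\rangle$, so that $\det F_i=1+\alpha_i$. By (4),
$$\alpha_i^2\lesssim\eta\|x_i\|^2/L\lesssim L^{-2}.\tag{7}$$
In particular, $F_i$ is invertible. The Sherman–Morrison formula gives
$$Y_i=Y_{i-1}-\eta\,x_i(y_i+v_i-e_i)^\top,\qquad e_i=\frac{\alpha_i}{1+\alpha_i}(y_i+v_i).\tag{8}$$
Up to noise, this is gradient descent on the loss $\frac12\|Y^\top x_i\|^2$. Put $\nu_n=\eta\sum_{i\le n}\|y_i\|^2$.

**Step 1: the inverse stays near the identity.** We show by induction that
$$\|Y_n\|_F^2\le16d,\qquad\|Y_n-I\|_F^2\le18k,\qquad\nu_n\le16k.\tag{9}$$
This holds for $n=0$. Assume it holds before time $n$. For $i\le n$, (E1), (3) and (7) give
$$\eta\|v_i\|^2\lesssim L^{-3},\qquad\|e_i\|\lesssim\|y_i\|/L+\|x_i\|/L^2.\tag{10}$$

By (3), the variance process of $Z^{(1)}$ is $\lesssim\nu_n/L^4$, and those of $Z^{(2)},Z^{(3)},Z^{(4)}$ are $\lesssim\mu_n/L^4$. All are at most $e^L$, since $\nu_n\le16d\mu_n$ and $\mu_n\lesssim kL^2$. So (E2) gives
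$$|Z^{(1)}_n|^2\lesssim\frac{\nu_n+1}{L^3},\qquad|Z^{(2)}_n|^2+\|Z^{(3)}_n\|_F^2+|Z^{(4)}_n|^2\lesssim\frac kL.\tag{11}$$

We now choose a comparator. Let $P$ project onto the sum of $\ker Q_n$ and the eigenspaces of $M$ with $\eta\lambda_j>1$. Its rank is at most $k+D_k\le2k$. For $i\le n$, put $w_i=(I-P)x_i$. Since $\theta_i-x_i\in\ker Q_n$, we have $w_i=(I-P)\theta_i$, and so
$$\eta\sum_{i\le n}\|w_i\|^2\le D_k\le k.$$

Let $\Psi_i=\|Y_i-(I-P)\|_F^2$, so that $\Psi_0\le2k$. By (8),
$$\Psi_i-\Psi_{i-1}=-2\eta\langle y_i+v_i-e_i,\ y_i-w_i\rangle+\eta^2\|x_i\|^2\|y_i+v_i-e_i\|^2.$$
By (4) and (10), the last term is $\lesssim\eta\|y_i\|^2/L+\eta\|x_i\|^2/L^3$. We also have
$$2\langle y,w\rangle\le\tfrac14\|y\|^2+4\|w\|^2,\qquad2\langle e,y-w\rangle\le\tfrac14\|y\|^2+\tfrac14\|w\|^2+8\|e\|^2.$$
Since $L$ is large, these bounds and (10) combine to give
$$\Psi_i-\Psi_{i-1}\le-\eta\|y_i\|^2+5\eta\|w_i\|^2+C\eta\|x_i\|^2/L^3-2\eta\langle v_i,y_i-w_i\rangle.$$

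The projection $P$ is not predictable, but it enters the noise term linearly:
$$\eta\sum_{i\le n}\langle v_i,w_i\rangle=Z^{(2)}_n-\operatorname{tr}\big(PZ^{(3)}_n\big),\qquad\big|\operatorname{tr}\big(PZ^{(3)}_n\big)\big|\le\sqrt{2k}\,\|Z^{(3)}_n\|_F.$$
Sum over $i\le n$ and use (11) together with $\mu_n\lesssim kL^2$. We obtain
$$\Psi_n+\nu_n\le7k+\nu_n/2+Ck/\sqrt L.$$
Hence $\Psi_n+\nu_n/2\le8k$. Since $k<d$, the triangle inequality gives $\|Y_n\|_F\le\sqrt d+\sqrt{8k}\le4\sqrt d$ and $\|Y_n-I\|_F\le\sqrt{8k}+\sqrt{2k}$. This proves (9).

**Step 2: missed mass inflates the determinant.** Define
$$\Gamma=\log\det\Pi_n-\operatorname{tr}(I-Y_n).$$
By (7),
$$\log\det\Pi_n\ge\sum_{i\le n}(\alpha_i-\alpha_i^2)\ge\mu_n+Z^{(4)}_n-C\mu_n/L.$$
By (8), (10) and Cauchy–Schwarz,
$$\operatorname{tr}(I-Y_n)=Z^{(2)}_n+\eta\sum_{i\le n}\langle x_i,y_i-e_i\rangle\le Z^{(2)}_n+2\sqrt{\mu_n\nu_n}+C\mu_n/L^2.$$
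Now use $2\sqrt{\mu_n\nu_n}\le\mu_n/4+4\nu_n$, together with (9) and (11). This gives
$$\Gamma\ge\mu_n/2-66k.\tag{12}$$

**Step 3: the determinant cannot be large.** Let $t_j$ be the singular values of $Y_n$, which are the reciprocals of those of $\Pi_n$. Since $\operatorname{tr}Y_n\le\sum_jt_j$, we have both
$$\Gamma\le\sum_j(t_j-1-\log t_j)\qquad\text{and}\qquad\sum_j(1-t_j)^2\le\|I-Y_n\|_F^2.$$
For every $t>0$,
$$t-1-\log t\le4L(1-t)^2+\max\{0,\log(1/t)-L\}.$$
Indeed, for $t\ge1/2$ the left side is at most $(1-t)^2$. For $t<1/2$ it is at most $\log(1/t)$, while $4L(1-t)^2\ge L$.

By (9) and (6), it follows that $\Gamma\le72kL+2kL$. Comparing with (12) gives $\mu_n\lesssim kL$. ∎

### B.5 Proof of Proposition 5

Suppose that $k$ directions have been accepted by the end of task $n$. Put $\kappa=\eta L^{3/2}$. Call an accepted unit vector $u$ *useful* if
$$u=Q\Theta a+e\qquad\text{for some }a\in\mathbb R^N\text{ with }\|a\|^2\le\kappa\text{ and }\|e\|\le1/4,$$
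where $Q$ is the projection just before $u$ was accepted.

**At least half of the directions are useful.** First, consider a direction accepted while screening task $i$. Let $a$ have the single nonzero entry $1/\|Q\check\theta_i\|$, at that task. Then $\|a\|^2<\eta L$, and $\|e\|^2\le\eta L\cdot2Ld\sigma^2\lesssim L^{-2}$. So the direction is useful.

Next, consider a direction extracted at task $t$ using the vector $f$. The rounding error has norm at most $\sqrt{2k}/(4k)\le1/2$, so $\|QX_tf\|>1/2$. Moreover, $R_if=f$ for $i\le t$, and $R_if=0$ for $i>t$. Hence
$$QX_tf=Q\sum_{i\le t}\eta\langle z_i,f\rangle\,\theta_i+Q\big(X_0f+Z^{(5)}_nf\big).$$
Since $\|f\|\le1$ and $\|X_0\|\le1/16$, the direction is useful provided that
$$\eta\sum_{i\le n}\langle z_i,f\rangle^2\le L^{3/2}/4\qquad\text{and}\qquad\|Z^{(5)}_nf\|\le1/16.\tag{13}$$

The vectors $f$ are mutually orthogonal. By (5) and Proposition 4,
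$$\sum_f\eta\sum_{i\le n}\langle z_i,f\rangle^2\le\eta\sum_{i\le n}\|z_i\|^2\lesssim kL.$$
The variance process of $Z^{(5)}$ is at most $\eta^2d\sigma^2\sum_{i\le n}\|z_i\|^2\lesssim k/L^3$. So by (E2),
$$\sum_f\|Z^{(5)}_nf\|^2\le\|Z^{(5)}_n\|_F^2\lesssim k/L^2.$$
Therefore (13) fails for at most $Ck/\sqrt L\le k/2$ extractions.

**There are few useful directions.** Consider $G=I+\kappa\,\Theta^\top Q\Theta$. Its determinant is at least one, and it never increases during the epoch. Accepting a useful direction $u$ multiplies it by
$$1-\kappa\,u^\top\Theta G^{-1}\Theta^\top u\le1-\frac{\langle u,\Theta a\rangle^2}{\|a\|^2/\kappa+\|Q\Theta a\|^2}\le1-\frac{9/16}{1+25/16}\le\frac45.$$
The first inequality is Cauchy–Schwarz in the inner product defined by $G$. The second uses $\langle u,\Theta a\rangle=1-\langle u,e\rangle\ge3/4$ and $\|Q\Theta a\|\le5/4$.

Initially, $\log\det G=\sum_j\log(1+\kappa\lambda_j)$. Each summand is at most $L^{3/2}\eta\lambda_j$. Each is also at most $L$, because $\kappa\lambda_j\le\kappa N\le s$ by (3). Thus
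$$\frac k2\log\frac54\le L^{3/2}D_k\le\frac k{\sqrt L}.$$
This is a contradiction when $C_0$ is large. ∎

## C Proofs for Section 5

**Proof of Theorem 6.** Let $k^*$ be the smallest power of two that is either sufficient or at least $d$. We first show that, on $\mathcal E$,
$$\mathrm{Reg}\lesssim L^7B(k^*)/\theta_{\min}.\tag{14}$$

Steps 1–4 take $4c+2ks\le12B(k)/N$ rounds. If they do not fit for some $k\le k^*$, then $\mathrm{Reg}\le2N\tau\le24B(k^*)$, and (14) holds. So assume that they fit.

*The guess never exceeds $k^*$.* If $k^*\ge d$, this holds by construction. Otherwise, Propositions 3 and 4 give $\eta S_n\le Ck^*L<k^*L^2$ throughout the epoch with guess $k^*$. Proposition 5 rules out the other stopping condition.

*Each epoch is cheap.* Every exploratory round costs at most 2. The greedy action in step 5 costs
$$\frac{\|\theta\|}2\Big\|\frac\theta{\|\theta\|}-\frac{\hat\theta}{\|\hat\theta\|}\Big\|^2\le\frac{2\|\hat\theta-\theta\|^2}{\|\theta\|}$$
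per round, and the right side also bounds the cost when $\hat\theta=0$. By (1), $\|\hat\theta-\theta_i\|^2\le\|x_i\|^2+2kL/s$. Using Proposition 3, an epoch with guess $k<d$ and last task $n$ costs at most
$$2N(4c+3ks)+\frac{2\tau}{\theta_{\min}}\Big(\frac{\mu_n}\eta+\frac{2NkL}s\Big)\lesssim\frac{L^7B(k)}{\theta_{\min}}.$$

If $k\ge d$, no mass is missed, and the same calculation gives a cost $\lesssim LNd\sqrt\tau/\theta_{\min}\le LB(k)/\theta_{\min}$. Since $B(2k)\ge\sqrt2\,B(k)$, summing over epochs proves (14).

*The final guess competes with every rank.* Fix $m$ and write $T_m=\sum_{j>m}\lambda_j$. If $k^*=1$, then $B(k^*)\le B(m)$. Otherwise, $k=k^*/2$ is not sufficient. Since $D_k\le m+\eta_kT_m$,
$$k<L^2m+\frac{k\,\tau T_m}{L^3B(k)}.$$
So either $k<2L^2m$ or $B(k)<2\tau T_m/L^3$. The function $B$ is increasing and satisfies $B(ak)\le aB(k)$ for $a\ge1$. Hence
$$B(k^*)\le2B(k)\le4L^2B(m)+4\tau T_m/L^3.$$
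Substituting into (14) and minimizing over $m$ completes the proof. ∎
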